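# Which Sets of Predecessor Relations Can Be Lifted? A Conditional Dichotomy for Ordered Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted first-order model counting (WFOMC) on ordered domains where an element may interact with infinitely many orders of predecessors. For a set $D$ of positive integers, let $Pred_D(x,y)$ hold when $x$ is the $k$-th predecessor of $y$ for some $k\in D$. By a theorem of Zou et al., two-variable logic with a linear order, its immediate predecessor relation and $Pred_D$ is domain-liftable when $D$ is finite. In this paper, we classify all sets $D$. Assuming $\mathsf{NE}\not\subseteq\text{io-}\mathsf{E}$, the almost-everywhere form of $\mathsf{E}\ne\mathsf{NE}$, the logic is domain-liftable if and only if $D$ is eventually periodic. A single universally quantified sentence with fixed integer weights, some of them negative, witnesses intractability for every other $D$. It uses no evidence, so the domain size is the only input. Without any assumption, this sentence is $\#\mathsf{P}_1$-hard when $D$ is the set of primes, squares or powers of two. Under the assumption above, some sets $D$ give an axiom that is neither liftable nor $\#\mathsf{P}_1$-hard.

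## 1 Introduction

Inference in many statistical relational models reduces to *weighted first-order model counting* (WFOMC), the total weight of the models of a sentence over $n$ elements. A sentence is *domain-liftable* if this quantity is computable in time polynomial in $n$. Every sentence of the two-variable fragment $\mathbf{FO}^2$ is domain-liftable [14].

Sequential data call for an ordered domain. Tóth and Kuželka [12] proved that $\mathbf{FO}^2$ stays liftable under a *linear order axiom*. Zou et al. [15] added the predecessor relations $Pred_1,\dots,Pred_k$ to this axiom, for any fixed $k$. One can then write
$$\forall x\forall y: S(x)\land Pred_D(x,y)\Rightarrow S(y)$$
to say that a state recurs after every lag in a finite set $D$, where $Pred_D$ is the union of the relations $Pred_k$ with $k\in D$.

However, natural sets of lags are often infinite. A weekly effect acts at all multiples of seven, and a multiscale model links times that differ by a power of two. The algorithm of [15] remembers the last $\max D$ elements, so it takes exponential time on both examples. The first example is easily repaired by colouring the positions modulo seven. This raises the question: *for which sets $D$ can $Pred_D$ be added to the linear order axiom?*

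In this paper, we show that the easy repair covers every tractable case. Assuming $\mathsf{NE}\not\subseteq\text{io-}\mathsf{E}$, the axiom is liftable exactly when $D$ is eventually periodic (Theorem 9). The lower bound uses one sentence and one choice of integer weights, some negative, for all $D$.

The difficulty is that $D$ is arbitrary. It may be extremely sparse, it may look random, or it may follow a different pattern at each scale. The reduction cannot mark a convenient substructure, since it can only choose the domain size. We therefore treat $Pred_D$ as multiplication by a power series over $\mathbb F_2$. If this series is far from every short linear recurrence, it acts as a hash function that tests whether one string is a shifted copy of another. If it is close to a recurrence, the sentence guesses filters that cancel the recurrent part, and a place where the recurrence fails becomes a wire. Both cases produce a grid of polynomial size, and one of them applies at infinitely many scales.

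Moreover, the same reduction gives $\#\mathsf{P}_1$-hardness, with no assumption, for the primes, the squares and the powers of two. This stronger conclusion cannot be expected for every aperiodic set: if $\mathsf{NE}\not\subseteq\text{io-}\mathsf{E}$, some very sparse sets have intermediate complexity.

## 2 Related Work

The closest work is that of Zou et al. [15] and its extended version [13], which cover finite $D$. They also encode a grid of constant height with $Pred_1$ and $Pred_k$. Our positive result is a short consequence of their theorem. Our contribution is the converse, and we know of no earlier lower bound for WFOMC with an infinite set of predecessor relations.

On the negative side, WFOMC is $\#\mathsf{P}_1$-hard with three variables [1], and with two variables and two linear orders [6]. In these proofs the sentence builds a grid from relations that it is free to constrain. In our setting, $Pred_D$ is determined by the order. We take our starting tiling problem from Kuang et al. [6]. Lower bounds for monadic second-order logic on general classes of large treewidth [5] also extract grids from given structures, but they let the reduction pass to subgraphs. In WFOMC, that freedom would correspond to evidence, which we do not use.

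Several tools are adapted from elsewhere. Hashing by convolution is due to Mansour, Nisan and Tiwari [9], and measuring a sequence by its shortest linear recurrence is classical [10]. Kuželka [7] eliminated cardinality constraints by interpolating over the weights. Since our weights are fixed, we interpolate over the domain size instead. Finally, we force intervals to have equal lengths by bounding each length and fixing their sum. This idea appears in the grid of [6] and in simulations of zero tests by Petri nets [3].

## 3 Preliminaries

All intervals are intervals of integers. We identify a set $X$ of nonnegative integers with the series $\sum_{x\in X}z^x\in\mathbb F_2[[z]]$. All polynomials and series are over $\mathbb F_2$. We write $F[y]$ for the coefficient of $z^y$ in $F$, and say that $F$ *has a one at* $y$ if $F[y]=1$.

A set $D$ is *eventually periodic* if there are $k,q\ge1$ such that membership of $s>k$ in $D$ depends only on $s\bmod q$. Otherwise it is *aperiodic*. If $PD$ is a polynomial for some polynomial $P$ with $P(0)=1$, then $D$ eventually satisfies a linear recurrence over a finite field, so it is eventually periodic [8].

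### 3.1 Weighted First-Order Model Counting

Weighting functions $w,\bar w$ assign a rational number to each predicate. The weight of a model is the product of $w(R)$ over its true ground atoms and $\bar w(R)$ over its false ground atoms, where $R$ is the predicate of the atom. The value $\mathsf{WFOMC}(\Gamma,n,w,\bar w)$ is the sum of the weights of the models of $\Gamma$ on a fixed $n$-element domain. A class of sentences is *domain-liftable* if this value is computable in time polynomial in $n$ for every fixed $\Gamma$ in the class and all fixed $w,\bar w$.

### 3.2 Predecessor Relations

Let $D\subseteq\{1,2,\dots\}$. The axiom $Linear(\le,Pred_1,Pred_D)$ requires $\le$ to be a linear order. With the elements numbered $0,\dots,n-1$ in this order, it further requires
$$Pred_1(x,y)\iff y-x=1,\qquad Pred_D(x,y)\iff y-x\in D.$$
All $n!$ orders contribute the same weight [12], so we work with the standard one. We write $Pred_k$ for $Pred_{\{k\}}$.

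**Proposition 1** ([15, Theorem 2]). *For every fixed $k$, $\mathbf{FO}^2$ with $Linear(\le,Pred_1,\dots,Pred_k)$ is domain-liftable.*

### 3.3 A Hard Tiling Problem

The class $\#\mathsf P_1$ consists of the $\#\mathsf P$ functions with unary input [11]. Hardness is under polynomial-time Turing reductions. A *tiling* assigns tiles from a finite set $\mathcal T$ to the cells of a grid so that horizontally consecutive tiles lie in a relation $R_H$ and vertically consecutive tiles lie in a relation $R_V$.

**Proposition 2** ([6, Lemma 3.2]). *There are $\mathcal T,R_H,R_V$ and tiles $\theta_1,\dots,\theta_4$ for which the following problem is $\#\mathsf P_1$-hard. Given $m$ and $1\le a\le m-3$ in unary, compute the number $\mathsf{Til}(m,a)$ of tilings of the $m\times m$ grid with first row $\theta_1\theta_2\theta_3^{\,a}\theta_4^{\,m-a-2}$.*

We fix this system and regard its tiles as distinct vectors in $\mathbb F_2^\kappa$.

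The classes $\mathsf E$ and $\mathsf{NE}$ are deterministic and nondeterministic time $2^{O(\lambda)}$ on inputs of length $\lambda$. The usual evidence that $\#\mathsf P_1$ is hard is that $\#\mathsf P_1\subseteq\mathsf{FP}$ implies $\mathsf E=\mathsf{NE}$ [2]. A language is in $\text{io-}\mathsf E$ if, for infinitely many $\lambda$, it agrees with one fixed language in $\mathsf E$ on all strings of length $\lambda$.

## 4 Lifted Inference with Eventually Periodic Predecessor Relations

Suppose that $s>k$ belongs to $D$ exactly when $s\bmod q\in R$. We introduce unary predicates $M_i$ for $i\in\mathbb Z_q$ and require each element to satisfy exactly one of them. We then add the universal closures of
$$(\forall y: x\le y)\Rightarrow M_0(x),\qquad M_i(x)\land Pred_1(x,y)\Rightarrow M_{i+1}(y),$$
$$Pred_D(x,y)\Leftrightarrow\bigvee_{s\in D,\ s\le k}Pred_s(x,y)\ \lor\ \Big(\neg(y\le x)\land\bigwedge_{s\le k}\neg Pred_s(x,y)\land\bigvee_{j-i\in R}\big(M_i(x)\land M_j(y)\big)\Big).$$
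Under $Linear(\le,Pred_1,\dots,Pred_k)$, these formulas determine the $M_i$ uniquely and give $Pred_D$ its intended meaning. With unit weights on the new predicates, Proposition 1 yields the following.

**Proposition 3.** *If $D$ is eventually periodic, then $\mathbf{FO}^2$ with $Linear(\le,Pred_1,Pred_D)$ is domain-liftable.*

## 5 Counting Words with the Linear Order Axiom

For the lower bound, it is easier to count words than to write sentences. Let $\Sigma$ be a finite alphabet. A *track* is a subset of $\Sigma$. In a word $\sigma_0\cdots\sigma_{\ell-1}$, we identify a track with the set of positions carrying its letters, and hence with a polynomial. A *run* of a track is a maximal interval of such positions.

**Definition 1.** A *specification* consists of a regular language over $\Sigma$, a finite list of pairs of tracks called *convolution pairs*, and a finite list of tracks $U_1,U_2,\dots$ called *rulers*. A *query* gives a length $\ell\ge1$, a number $s_i\in[1,\ell]$ for each ruler, and the sizes of any chosen tracks. Its *answer* is the number of words of length $\ell$ in the language such that

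1. the chosen tracks have the given sizes,
2. $B\equiv AD\pmod{z^\ell}$ for every convolution pair $(A,B)$, and
3. every run of $U_i$ has length exactly $s_i$.

The proof of the next lemma is given in Appendix A.

**Lemma 4.** *For every specification there are a universally quantified $\mathbf{FO}^2$ sentence $\Gamma$, integer weights $w,\bar w$ and an algorithm, all independent of $D$, such that the algorithm answers queries in time $\ell^{O(1)}$ with an oracle for*
$$n\mapsto\mathsf{WFOMC}(\Gamma\land Linear(\le,Pred_1,Pred_D),n,w,\bar w).$$

We use four simple constructions.

- **Fixed positions.** A track that forms a prefix and has a given size locates a given position. Constantly many positions can be located in this way.
- **Progressions.** For $s\ge2$, we can mark exactly the positions $0,s,\dots,(c-1)s$. The language requires that $0$ is marked and that no two marks are adjacent. The positions strictly between consecutive marks form a ruler with run length $s-1$, and the query asks for $c$ marks.
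- **Reading $D$.** If $A=\{0\}$ and $(A,B)$ is a convolution pair, then $|B|=|D\cap[0,\ell)|$. Queries therefore reveal any initial segment of $D$ in polynomial time.
- **Merging.** Finitely many specifications can be merged by taking the union of their languages over disjoint alphabets. Empty tracks satisfy conditions 2 and 3, and a track size selects the alphabet in use.

## 6 Encoding a Grid with Aperiodic Predecessor Relations

### 6.1 Rich Scales

An aperiodic set may look periodic for a very long time. We first identify the scales at which it does not.

**Definition 2.** An integer $r\ge2$ is *rich* for $D$ if $PD$ has a one in $[r^{12},r^{13}]$ for every polynomial $P$ with $P(0)=1$ and $\deg P<r$.

Given $D\cap[0,r^{13}]$, richness can be tested by Gaussian elimination. We make no attempt to optimize exponents.

**Lemma 5.** *If $D$ is aperiodic, then infinitely many integers are rich for $D$.*

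*Proof.* Suppose that no $r\ge r_1$ is rich, where $r_1\ge10$. Let $P$ witness this for $r_1$, and put $T=PD$. Then $T$ is zero on $[r_1^{12},r_1^{13}]$. As $D$ is aperiodic, $T$ is not a polynomial, so there is a least $y>r_1^{13}$ with $T[y]=1$.

Choose $r\ge r_1$ with $r^{13}<y\le(r+1)^{13}$, and let $Q$ witness that $r+1$ is not rich. Since $y-r\ge(r+1)^{12}$, the series $QD$ is zero on $[y-r,y]$, and so $(P\cdot QD)[y]=0$. But $T$ is zero on $[y-r,y)$, and so $(QT)[y]=T[y]=1$. These are the same coefficient, a contradiction. ∎

For the rest of this section, let $r$ be rich and larger than a suitable absolute constant, and put
$$h=\lfloor r^{1/14}\rfloor,\qquad n=r^{15}.$$
We will compute $\mathsf{Til}(m,a)$ for any $m\le h$. There are two cases.

**Lemma 6.** *Given $D\cap[0,2n)$, one can in time $r^{O(1)}$ either*

*(a) certify that $vD$ has at least $h^5$ ones below $2n$ for every nonzero polynomial $v$ of degree less than $h^2$, or*

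*(b) find a polynomial $P$ with $P(0)=1$ and $\deg P<r$ such that $PD$ has at most $r$ ones below $n$.*

*Proof.* Call an interval *recurrent* if $vD$ is zero on it for some nonzero $v$ of degree less than $h^2$. This is a homogeneous linear system in the coefficients of $v$, and every single position is recurrent. Cut $[0,2n)$ greedily, from left to right, into longest possible recurrent intervals $I_1,\dots,I_q$, with witnesses $v_1,\dots,v_q$.

Suppose that $q>h^6$, and let $v\neq0$ have degree less than $h^2$. For each $i<q$, the series $vD$ has a one in $I_i$ or at the next position. A position is counted for at most two values of $i$. Hence $vD$ has at least $(q-1)/2\ge h^5$ ones, which gives (a).

Otherwise $Q=v_1\cdots v_q$ has degree less than $h^8$. Since $QD=(Q/v_i)(v_iD)$, the ones of $QD$ in $I_i$ lie among the first $h^8$ positions of $I_i$. Thus $QD$ has at most $h^{14}\le r$ ones below $2n$. Write $Q=z^eP$ with $P(0)=1$. As $e<n$, the polynomial $P$ satisfies (b). ∎

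### 6.2 Case (a): Comparing Two Copies by Hashing

We write a candidate tiling $\tau$, row by row, on the positions $[0,m^2)$. On separate tracks we write a second sequence of tiles $\tau'$ on $[m,m^2+m)$. A progression marks the rows of $\tau$. The regular language checks the first row of $\tau$, the horizontal constraints of $\tau$, and
$$(\tau'_x,\tau_x)\in R_V\qquad\text{for } m\le x<m^2.$$
Call the pair $(\tau,\tau')$ *honest* if $\tau'_{x+m}=\tau_x$ for all $x\in[0,m^2)$. Exactly $\mathsf{Til}(m,a)$ honest pairs pass these checks. It remains to suppress the dishonest pairs.

For $1\le\nu\le\kappa$, let the tracks $A_\nu$ and $A'_\nu$ hold the $\nu$-th bits of $\tau$ and $\tau'$, and zeros elsewhere. Add convolution pairs $(A_\nu,B_\nu)$ and $(A'_\nu,B'_\nu)$. The *test at* $y$ is the condition
$$B_\nu[y]=B'_\nu[y+m]\quad\text{for all }\nu. \tag{1}$$
With $v_\nu=A_\nu+z^{-m}A'_\nu$, this says that $(v_\nu D)[y]=0$ for all $\nu$. Each $v_\nu$ is a polynomial of degree less than $m^2\le h^2$, and the pair is honest exactly when all $v_\nu$ vanish.

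Put $b=m+1$ and $J=\lceil 2n/b\rceil$. We use words of length $(J+1)b$, divided by a progression into blocks $0,\dots,J$ of length $b$. We add two rulers $U_0,U_1$ with run length $m+1$. Each block $j<J$ must contain the start $y_j$ of exactly one run of $U_{j\bmod2}$, and there are no other runs. All $b^J$ choices of $(y_j)$ are possible, because $y_j+m\le(j+2)b-2$ keeps the runs of each ruler apart. A finite automaton performs the test at $y_j$ by carrying $\kappa$ bits from the start of the run to its end.

An honest pair passes for all $b^J$ choices. For a dishonest pair, some $v_\nu D$ has at least $h^5$ ones below $2n$, and these meet at least $h^5/b$ of the first $J$ blocks. The fraction of choices that pass is therefore at most $(1-1/b)^{h^5/b}$. There are at most $|\mathcal T|^{2h^2}$ pairs, so the answer $N$ to the query satisfies
$$0\le\frac{N}{b^J}-\mathsf{Til}(m,a)\le|\mathcal T|^{2h^2}\exp\Big(-\frac{h^5}{(h+1)^2}\Big)<1.$$
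Hence
$$\mathsf{Til}(m,a)=\lfloor N/b^J\rfloor. \tag{2}$$
The reduction is deterministic, since the query sums over all choices of tests.

### 6.3 Case (b): Sending Bits through a Broken Recurrence

Now the tests may reveal too little. Instead, we use one place where the recurrence $P$ fails to send many bits in parallel.

Let $S$ be the set of ones of $PD$ below $n$, so that $|S|\le r$ and $PD\equiv S\pmod{z^n}$. Put $g=r^5$, and cut $S$ into *clusters* wherever two consecutive elements differ by more than $g$. Each cluster has diameter less than $r^6$. As $r$ is rich, some cluster $C^*$ meets $[r^{12},r^{13}]$. Its least element $k$ satisfies $2r^{11}\le k\le r^{13}$.

**Placing the grid.** We choose $t\in(r^{10},2r^{10}]$ and then $d\in[1,r^{10}]$ so that, with $K=k+d$,
$$|eK+ft+\beta-\beta'|>2g \tag{3}$$
for all $\beta,\beta'\in S$ and all integer pairs $(e,f)\ne(0,0)$ with $|e|,|f|<m$. Each condition with $e=0$ excludes at most $4g+1$ values of $t$, hence at most $10r^8$ in total. Once $t$ is fixed, each condition with $e\ne0$ excludes at most $4g+1$ values of $d$, hence at most $20r^9$ in total. Suitable values therefore exist and can be found by search.

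The cell $(i,j)$ of the grid is placed at the *port*
$$p_{ij}=iK+jt\qquad(0\le i,j<m).$$
Since $mt\le k$, the ports occur row by row, at distances at least $t>\max(r,d)$ from each other. Every port $p$ satisfies $p+k<(m+1)K<n/2$. Moreover,
$$p_{ij}+k=p_{i+1,j}-d\qquad\text{for } i<m-1. \tag{4}$$
Thus a bit sent forward by $k$ positions arrives just before the cell below its source.

**Guessing the filters.** We would like to write $P$ at every port, but a query cannot supply it. We let the word guess a substitute at each port separately. A *filter family* $u$ assigns to each port $p$ a polynomial $u_p$ with $u_p(0)=1$ and $\deg u_p<r$. Put $W_u=\sum_pz^pu_p$, and call $u$ *admissible* if $W_uD$ has at most $r^3$ ones below $n$.

The family with every $u_p=P$ is admissible, because $m^2|S|\le r^3$. There may be many other admissible families, but all of them work.

**Lemma 7.** *Let $u$ be admissible, let $c_p\in\mathbb F_2$ be arbitrary bits, and put $A=\sum_pc_pz^pu_p$. Then $(AD)[p+k]=c_p$ for every port $p$.*

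*Proof.* For a port $p$ and a cluster $C$, define the *packet* $F_{p,C}=z^pu_pC$ and its *window* $[p+\min C,\ p+\max C+g]$. The lowest one of the packet is at the first position of its window, and its degree is less than $p+\max C+r$.

The windows are pairwise disjoint. For windows of the same port, this follows from the definition of clusters. For different ports, note that every point of the window of $F_{p,C}$ is within distance $g$ of $p+\beta$ for some $\beta\in C$. A common point would therefore violate (3).

We claim that $P$ divides every packet whose window starts below $n/2$. Otherwise, let $F$ be the leftmost such packet not divisible by $P$, and let $G$ be the sum of $F$ and all packets to its left. Then the power series $T=G/P$ is not a polynomial. We have
$$P\cdot W_uD\equiv W_uS=\sum_{p,C}F_{p,C}\pmod{z^n},$$
and the window of $F$ ends below $n/2+r^6+g<n$. As $P$ is invertible in $\mathbb F_2[[z]]$, the series $T$ and $W_uD$ agree up to the end of this window.

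The last $g-r$ positions of the window lie beyond $\deg G$. At every position beyond $\deg G$, the identity $PT=G$ expresses the coefficient of $T$ as a linear combination of the preceding $\deg P<r$ coefficients. If $T$ had $r$ consecutive zeros there, it would be a polynomial. Hence $W_uD$ has at least $(g-r)/r=r^4-1>r^3$ ones below $n$. This contradicts admissibility and proves the claim.

Finally,
$$AD\equiv\sum_{p,C}c_p\,F_{p,C}/P\pmod{z^n}.$$
Below $n/2$, only the packets covered by the claim contribute. For each of them, $F_{p,C}/P$ is a polynomial supported in the window of $F_{p,C}$, with a one at the first position of that window. The position $p+k<n/2$ is the first position of the window of $F_{p,C^*}$, and it lies in no other window. The coefficient there is $c_p$. ∎

**The specification.** We use words of length $n$, laid out by the following rulers, which have no further runs.

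- A progression marks $0,K,\dots,(m-1)K$.
- Each of these marks starts a run of length $(m-1)t+1$. Both ends of this run are ports, and a ruler spaces the ports inside it $t$ apart, as in a progression. There are no other ports.
- Each port starts a *filter run* of length $r$.
- Each port outside the first row is immediately preceded by a *delivery run* of length $d$.

This layout is unique. A track $W$ must contain all ports and lie within the filter runs, so its possible values are exactly the polynomials $W_u$. We add a convolution pair $(W,W')$ and sum the answers over the sizes $|W'|\le r^3$. The specification so far counts the admissible families. Call their number $N_0\ge1$.

A second specification extends the first by a tile at each port. The track $A_\nu$ equals $W$ on the filter runs whose tile has $\nu$-th bit one, and is zero elsewhere. We add the convolution pairs $(A_\nu,B_\nu)$. By Lemma 7 and (4), the bits $B_1,\dots,B_\kappa$ at the start of the delivery run before $p_{i+1,j}$ spell the tile at $p_{ij}$.

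A finite automaton carries these bits along the delivery run and checks $R_V$. It also carries each tile to the next port of its row to check $R_H$. It checks the first row with the help of a track of size $a$ that marks the ports required to carry $\theta_3$. The words counted now correspond to pairs of an admissible family and a tiling. If their number is $N_1$, then
$$\mathsf{Til}(m,a)=N_1/N_0. \tag{5}$$

## 7 The Dichotomy for General Predecessor Relations

We have used four specifications: one to read $D$, one in case (a), and two in case (b). None depends on $D$, $r$, $m$ or $a$, because all numerical parameters enter through the queries. Merge them, and let $\Gamma^*,w,\bar w$ be the sentence and integer weights given by Lemma 4. Define
$$Z_D(n)=\mathsf{WFOMC}(\Gamma^*\land Linear(\le,Pred_1,Pred_D),n,w,\bar w).$$
With this oracle, an algorithm can read $D$, apply Lemma 6, and evaluate (2) or (5). We have proved the following.

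**Theorem 8.** *There are a constant $r_0$ and a deterministic algorithm, both independent of $D$, with the following property. Given $r\ge r_0$ rich for $D$ and an instance $(m,a)$ with $m^{14}\le r$, the algorithm computes $\mathsf{Til}(m,a)$ in time $r^{O(1)}$ with an oracle for $Z_D$. In particular, if all sufficiently large integers are rich for $D$, then $Z_D$ is $\#\mathsf P_1$-hard.*

**Theorem 9.** *Assume $\mathsf{NE}\not\subseteq\text{io-}\mathsf E$. For every set $D$ of positive integers, the following are equivalent:*

1. *$D$ is eventually periodic;*
2. *$\mathbf{FO}^2$ with $Linear(\le,Pred_1,Pred_D)$ is domain-liftable;*
3. *$Z_D(n)$ is computable in time polynomial in $n$.*

*Proof.* Proposition 3 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose that 3 holds and that $D$ is aperiodic. Since $D$ can be read from $Z_D$, richness of $r$ is decidable in time $r^{O(1)}$.

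Let $L\in\mathsf{NE}$. Number the binary strings in the usual way, so that those of length $\lambda$ receive the numbers $j\in[2^\lambda,2^{\lambda+1})$. The number $f(j)$ of accepting paths of an $\mathsf{NE}$ machine for $L$ on string $j$ is a $\#\mathsf P_1$ function of $j$. By Proposition 2, there is an integer $c\geq 1$ such that, for $j\ge2$, the value $f(j)$ is computable in polynomial time from values $\mathsf{Til}(m,a)$ with $m^{14}\le j^c$.

On string $j$, search $[j^c,j^{2c}]$ for a rich $r\ge r_0$. If there is one, compute $f(j)$ by Theorem 8 and accept exactly when $f(j)>0$. Otherwise reject. This takes time $j^{O(1)}=2^{O(\lambda)}$.

By Lemma 5, there are arbitrarily large rich $r$. For such an $r$, take the largest $\lambda$ with $2^{(\lambda+1)c}\le r$. Then $r<2^{(\lambda+2)c}\le2^{2\lambda c}$, so $r$ lies in the search range of every string of length $\lambda$. The algorithm is thus correct on infinitely many lengths. Hence $\mathsf{NE}\subseteq\text{io-}\mathsf E$, a contradiction. ∎

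**Remark 1.** Under the same assumption, an axiom with finitely many relations $Pred_{D_1},\dots,Pred_{D_s}$ is liftable exactly when every $D_i$ is eventually periodic. The encoding of Section 4 applies to each set separately, and one aperiodic set suffices for the lower bound.

**Remark 2.** The equivalence of 1 and 2 also holds for the cyclic relation $CirPred_D(x,y)$, defined by $(y-x)\bmod n\in D$. The lower bound transfers because $Pred_D(x,y)$ is equivalent to $CirPred_D(x,y)\land x\le y$. For the upper bound, let $y<x$. Whether $(n-x)+y\in D$ is determined by $n-x$ and $y$, each truncated at $k+1$, together with their residues modulo $q$. Unary predicates propagated along $Pred_1$ from the two ends record these data.

## 8 Examples

### 8.1 Primes, Squares and Powers of Two

Suppose that $D$ has an element $y\in[r^{12},r^{13}]$ immediately preceded by $r$ non-elements. Then $(PD)[y]=1$ for every $P$ in Definition 2, so $r$ is rich. For the squares and the powers of two, this holds for all large $r$. For the primes, we show in Appendix B that all large $r$ are rich by a different argument. Theorem 8 now gives an unconditional result.

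**Corollary 10.** *$Z_D$ is $\#\mathsf P_1$-hard when $D$ is the set of primes, the set of squares or the set of powers of two.*

### 8.2 An Axiom of Intermediate Complexity

Let $d_1=2$, $d_{i+1}=2^{d_i^2}$ and $D=\{d_1,d_2,\dots\}$.

**Corollary 11.** *Assume $\mathsf{NE}\not\subseteq\text{io-}\mathsf E$. For this $D$, $\mathbf{FO}^2$ with $Linear(\le,Pred_1,Pred_D)$ is not domain-liftable, yet none of its sentences with fixed rational weights is $\#\mathsf P_1$-hard.*

*Proof.* The first claim follows from Theorem 9. For the second, fix a sentence and weights. On domains of size $n\le d_{i+1}$, the relation $Pred_D$ involves only distances up to $d_i$. The dynamic program of [15] then makes $O(p^{d_i+1}n^p)$ table updates, where the number $p$ of cells depends only on the sentence. Its running time is therefore $2^{O(d_i)}n^{O(1)}$.

Suppose that the sentence is $\#\mathsf P_1$-hard, and let $L$ and $f$ be as in the proof of Theorem 9. On strings of length $d_i$, the reduction from $f$ asks only about domains of size $2^{O(d_i)}$, which is at most $d_{i+1}$ for large $i$. Thus $L$ can be decided in time $2^{O(d_i)}$ on these lengths. Hence $\mathsf{NE}\subseteq\text{io-}\mathsf E$, a contradiction. ∎

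## 9 Conclusion

Assuming $\mathsf{NE}\not\subseteq\text{io-}\mathsf E$, the eventually periodic sets are exactly the sets of predecessor relations that can be added to $Linear(\le,Pred_1)$ without losing domain-liftability of $\mathbf{FO}^2$. One fixed weighted sentence witnesses every intractable case, and it is unconditionally $\#\mathsf P_1$-hard for several classical sets of distances. The sentence uses negative weights, as the standard Skolemization for WFOMC does [14]. We leave open whether the same classification holds when the fixed weights must be nonnegative.

## A Proof of Lemma 4

**Pairwise weightings.** For positions $x,y$, let $\xi(x,y)$ list the truth values of $x\le y$, $y\le x$, $Pred_1(x,y)$ and $Pred_D(x,y)$. A *pairwise weighting* on a finite label set $\Lambda$ is an integer-valued function $\omega(c,c',\xi)$ of two labels and such a list. It gives a word $\sigma\in\Lambda^\ell$ the weight
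$$\prod_{0\le x,y<\ell}\omega\big(\sigma_x,\sigma_y,\xi(x,y)\big).$$
The pairs with $x=y$ supply factors for single positions.

To express this in $\mathbf{FO}^2$, take unary predicates $L_c$ for $c\in\Lambda$, and require each element to satisfy exactly one. For every triple $(c,c',\xi)$, add
$$\forall x\forall y: G_{c,c',\xi}(x,y)\Leftrightarrow\big(L_c(x)\land L_{c'}(y)\land\chi_\xi(x,y)\big),$$
where $\chi_\xi$ is the conjunction of literals described by $\xi$. Set $w(G_{c,c',\xi})=\omega(c,c',\xi)$, and let all other weights be $1$. Under the axiom, the WFOMC on $n$ elements is $n!$ times the total weight of $\Lambda^n$.

**Prescribing the numbers of labels.** For $\mathbf k\in\mathbb N^\Lambda$, let $Y(\mathbf k)$ be the total weight of the words with exactly $\mathbf k_c$ occurrences of each label $c$. We compute all $Y(\mathbf k)$ with $|\mathbf k|=\ell$, in time $\ell^{O(1)}$, from the total weights of one fixed weighting.

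Add a blank label, and use a zero factor to forbid a blank before a non-blank. Keep the old factors between non-blank positions. Choose distinct odd primes $\pi_c$ for $c\in\Lambda$. Whenever $\sigma_x=c$ is non-blank, give the pair $(x,y)$ a further factor $2\pi_c$ for every position $y$, blank or not. The total weight of the words of length $n$ becomes
$$\sum_{\ell=0}^{n}2^{\ell n}\sum_{|\mathbf k|=\ell}Y(\mathbf k)\,\alpha_{\mathbf k}^{\,n},\qquad\text{where }\ \alpha_{\mathbf k}=\prod_c\pi_c^{\mathbf k_c}. \tag{6}$$
Here we use that the built-in relations on a prefix do not depend on $n$.

We proceed by induction on $\ell$, starting from $Y(\mathbf 0)=1$. Let $n\ge\ell$. Subtract from (6) the known terms of the shorter lengths, divide by $2^{\ell n}$, and reduce modulo $2^n$. This yields
$$\sum_{|\mathbf k|=\ell}Y(\mathbf k)\,\alpha_{\mathbf k}^{\,n}\pmod{2^n}.$$
Let $R\le(\ell+1)^{|\Lambda|}$ be the number of unknowns, and take $n=n_0,\dots,n_0+R-1$. We obtain a linear system modulo $2^{n_0}$ with determinant $\Delta\prod_{\mathbf k}\alpha_{\mathbf k}^{n_0}$, where $\Delta$ is the Vandermonde determinant of the distinct odd integers $\alpha_{\mathbf k}$.

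The integer $\Delta$ is nonzero, has $O(R^2\ell)$ bits, and does not depend on $n_0$. Let $2^e$ be the largest power of two dividing it. Multiplying by the adjugate matrix determines every $Y(\mathbf k)$ modulo $2^{n_0-e}$. As $|Y(\mathbf k)|\le2^{O(\ell^2)}$, a choice $n_0=e+O(\ell^2)$ determines these integers exactly.

We can therefore compute the total weight of the words satisfying any efficiently testable condition on $\mathbf k$. In particular, we can prescribe track sizes. It remains to express the other conditions by enlarging the labels.

**The regular language.** Fix a deterministic automaton for the language. Each label also stores the state reached after its letter and two flags, *first* and *last*. When $Pred_1(x,y)$ holds, zero factors enforce the transition at $y$ and forbid *first* at $y$ and *last* at $x$. A position flagged *first* must carry the state reached from the initial state, and one flagged *last* must carry an accepting state. We require exactly one flag of each kind. Each accepted word then has exactly one valid labelling, and each rejected word has none.

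**Convolution pairs.** For a pair $(A,B)$, add a free bit $\gamma_y$ at each position $y$. Give $y$ the factor $(-1)^{\gamma_yB[y]}$, and give each pair satisfying $Pred_D(x,y)$ the factor $(-1)^{\gamma_yA[x]}$. Summing over the free bits gives
$$\prod_{y<\ell}\Big(1+(-1)^{B[y]+(AD)[y]}\Big).$$
This equals $2^\ell$ if $B\equiv AD\pmod{z^\ell}$, and $0$ otherwise.

**Rulers.** Consider a ruler $U$ with required run length $s$. Add a label $\varepsilon_x$ that is $+1$ on the first, third, … runs of $U$, is $-1$ on the other runs, and is $0$ outside $U$. Add a track marking the first position of each run, and a prefix track $M$ of size $s$. These labels are uniquely determined and can be checked by the automaton and a track size.

Let $H_y=\sum_{x\le y}\varepsilon_x$. We give each $y\in U$ the factor
$$\varphi(H_y)=\big(2\cdot2^{\ell+H_y}-2^\ell\big)\big(2\cdot2^{\ell+s}-2^{\ell+H_y}\big).$$
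To do so, we sum over two extra bits at $y$ that select one term from each bracket. The sign and the leading constant of a term are factors of $y$ alone. The powers are products of integer pair factors:
$$2^\ell=\prod_x2,\qquad 2^{\ell+s}=\prod_x2^{1+M[x]},\qquad 2^{\ell+H_y}=\prod_{x\le y}2^{1+\varepsilon_x}\prod_{x>y}2.$$

Now fix the number $J$ of runs and require $|U|=Js$. The height $H$ starts from $0$, changes by $\pm1$ on $U$, and is constant elsewhere. Since $\varphi(-1)=\varphi(s+1)=0$, a word of nonzero weight has $0\le H_y\le s$ everywhere. Each of its runs then has length at most $s$, and $|U|=Js$ forces every length to equal $s$.

Conversely, if every run has length $s$, then the heights are $1,\dots,s$ on the rising runs and $s-1,\dots,0$ on the falling runs. The product $\prod_{y\in U}\varphi(H_y)$ is then a positive integer that depends only on $\ell$, $s$ and $J$.

To answer a query, we enumerate the numbers of runs of all rulers, which gives polynomially many cases. In each case we compute the total weight and divide by the known factors of the rulers and the convolution pairs. The sum of the results is the answer. ∎

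## B All Large Integers Are Rich for the Primes

Let $D$ be the set of primes, let $r$ be large, and put $I=[r^{12},r^{13}]$. By Bertrand's postulate [4], $I$ contains a prime. Suppose that $PD$ is zero on $I$, where $P(0)=1$ and $\delta=\deg P<r$. Then $\delta\ge1$. The recurrence given by $P$ has an invertible $\delta\times\delta$ companion matrix $M$ over $\mathbb F_2$, and there is a linear functional $\phi$ on the algebra $\mathbb F_2[M]$ such that
$$D[y]=\phi(M^y)\qquad\text{for all }y\in I.$$

The ratios of distinct eigenvalues of $M$ have fewer than $r^2$ different multiplicative orders. By Chebyshev's bound [4], there are more than $r^2$ odd primes below $r^3$. Choose such a prime $q$ that is not one of these orders. The map $x\mapsto x^q$ is injective on the eigenvalues of $M$ and has nonzero derivative at each of them. It therefore preserves the sizes of the Jordan blocks, and the minimal polynomials of $M^q$ and $M$ have the same degree. Hence $\mathbb F_2[M^q]=\mathbb F_2[M]$.

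The interval $I$ contains $r$ consecutive multiples $qj_0,\dots,q(j_0+r-1)$ of $q$. None of them is prime, so $\phi$ vanishes on the corresponding powers of $M$. These powers span $\mathbb F_2[M]$, because $1,M^q,\dots,M^{q(r-1)}$ do and $M^{qj_0}$ is a unit of this algebra. Thus $\phi=0$, and $I$ contains no prime, a contradiction. ∎
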